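# Distributional Equivalence in Linear Non-Gaussian Time Series with Latent Processes and Feedback: Characterization and Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal systems are often observed over time, with some components hidden and the rest recorded too slowly. What such data reveal about the hidden structure has been known only under restrictions on its size or shape. We remove these restrictions for linear non-Gaussian models. We give a necessary and sufficient criterion for two time series graphs, with arbitrary latent processes, lags and cycles, to be distributionally equivalent up to null sets of coefficients. We also give the moves that connect each equivalence class. The static characterization of Dai et al. (2026) is the case in which all lags vanish. Its ranks give wrong answers on the unrolled graph, and our proof rests instead on a new invariant, the *response space* of a process. We then show that, among graphs in which every process depends on its own previous value, subsampling merges no equivalence classes. In a generic first-order autoregression of this kind without instantaneous effects, a single subsampled series determines the entire graph on its ancestors.

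## 1 Introduction

Much of the data from which scientists hope to learn causal relations is temporal. In economics, climate science and neuroscience, a few series are recorded from a much larger system. The hidden components have their own dynamics, drive the observed ones, and are driven by them in turn. The recording interval may also be longer than the interval at which causes act.

Methods based on conditional independence allow arbitrary hidden confounding in time series (Entner & Hoyer, 2010; Gerhardus, 2024), but do not recover the structure among hidden processes. Non-Gaussianity gives more. Without latent processes it identifies instantaneous effects (Hyvärinen et al., 2010) and undoes subsampling in first-order models (Gong et al., 2015; Tank et al., 2019).

With latent processes, the available results need structural assumptions. Geiger et al. (2015) identify the effects among observed series, and part of the latent-to-observed effects. Their model is first-order, has no instantaneous effects, and has no more hidden series than observed ones. Salehkaleybar et al. (2018) recover latent subnetworks that are trees.

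For independent samples, Dai et al. (2026) recently dispensed with such assumptions by characterizing equivalence for arbitrary latent structure and cycles. Can their theorem be applied to a time series by unrolling the graph? It cannot. Their ranks treat every edge weight as a separate parameter, whereas a stationary model repeats each weight at every time step. This creates some equivalences and destroys others.

We therefore ask three questions. **1)** When are two arbitrary time series graphs equivalent? **2)** How is an equivalence class organized? **3)** How much more is lost under subsampling? Our contributions are as follows.

1. We introduce response spaces and prove that they are invariant across an equivalence class (§3).
2. We characterize equivalence for arbitrary latent processes, lags and cycles, both by a criterion and by transformations. For a broad class of autoregressions the criterion reduces to bipartite matching (§4, Theorems 1–3). We know of no earlier characterization for time series with unrestricted latent structure.
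3. We prove that subsampling preserves the classes of persistent graphs, even at an unknown rate (§4, Theorem 4).
4. We give a procedure for deciding equivalence, and show that the sparsest explanation of a generic law lies in the true class (§5).

## 2 Problem Setup

We define the models and their equivalence in §2.1, and remove trivial ambiguities in §2.2. Proofs are in Appendix A.

### 2.1 Preliminaries for Linear Non-Gaussian Time Series

**Notations on graphs.** A *lagged graph* $\mathcal G$ has a finite vertex set $V=L\cup X$ of latent and observed processes. It has finitely many edges $i\xrightarrow{k}j$ with integer lags $k\ge0$. Two vertices may be joined at several lags, self-edges have lag at least 1, and cycles of lag 0 are allowed. Graphs under comparison share the same $X$. The *support* of $i$ is
$$S_i=\{(i,0)\}\cup\{(j,k): i\xrightarrow{k}j\}.$$
For a permutation $\pi$ of $V$, put $\pi(S)=\{(\pi(j),k):(j,k)\in S\}$. Parents, paths and descendants ignore lags unless stated otherwise, and each vertex is its own descendant. A graph is *trim* if every latent has a directed path to $X$.

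**Models.** A polynomial matrix $Q(z)$ *follows* $\mathcal G$ if its columns have the form
$$q_i=\sum_{(j,k)\in S_i}\theta_{i;j,k}\,z^ke_j .$$
It is *stable* if it is real, $Q(0)$ has nonzero diagonal entries, and $\det Q(z)\neq0$ for $|z|\le1$. With $z$ acting as the backshift, a stable $Q$ defines the stationary process
$$Q(z)V_t=E_t .$$
Dividing each row by its diagonal entry in $Q(0)$ gives the usual structural autoregression. The noises $E_{j,t}$ are mutually independent, their laws do not depend on $t$, and $\mathbb E\log(1+|E_{j,t}|)<\infty$.

The observed process is $X_t=A(z)E_t$, where $A=A(Q)$ is defined by
$$AQ=J,\qquad J:=I_{X,:}. \tag{1}$$
Column $a_j$ of $A$ is the *impulse response* of $j$. We write $a_j[t]$ for its Taylor coefficients, with $a_j[t]=0$ for $t<0$.

Let $\mathcal P_m(Q)$ be the set of laws of $(X_{mt})_{t\in\mathbb Z}$ as the noise laws vary. Let $\mathcal P_m(\mathcal G)$ be its union over stable $Q$ following $\mathcal G$. Gaussian and constant noises are permitted here, so that a redundant latent can be switched off. Constants count as Gaussian.

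**Definition 1 (Distributional equivalence).** We write $(\mathcal G,m)\sim(\mathcal H,m')$ if $\mathcal P_m(Q)\subseteq\mathcal P_{m'}(\mathcal H)$ for Lebesgue-almost every stable $Q$ following $\mathcal G$, and likewise with the roles exchanged. For $m=m'=1$ we write $\mathcal G\sim\mathcal H$.

The null set is needed even without lags (Appendix B.1).

We call $Q$ *generic* if its coefficients $\theta$, which may be complex, are algebraically independent over $\mathbb Q$. Almost every real $Q$ is generic. A *generic non-Gaussian model* consists of a stable generic $Q$ and noises that are all non-Gaussian.

### 2.2 Normal Forms: Setting Aside Trivial Equivalences

A latent process may have no effect on $X$, its clock may be shifted, or it may merely relay its input. We remove these possibilities first.

**Definition 2 (Normal graphs).** A lagged graph is *normal* if:

- (N1) every latent reaches $X$ along edges of lag 0;
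- (N2) every nonempty $U\subseteq L$ whose vertices emit only edges of lag 0 has at least two children outside $U$.

**Proposition 1 (Reduction to normal form).** *The following steps turn any lagged graph $\mathcal G$ into a normal graph $\mathcal G^\circ\sim\mathcal G$.*

1. *Delete the latents with no path to $X$.*
2. *Let $h_i$ be the least total lag of a path from $i$ to $X$. Give each edge $i\xrightarrow{k}j$ the new lag $k+h_j-h_i$.*
3. *While some $U$ violates (N2), let $c$ be its child outside $U$. Redirect every edge entering $U$ to $c$, keeping its lag and discarding $c\xrightarrow{0}c$. Then delete $U$.*

Normality is thus a choice of representative and excludes no model.

## 3 Developing Tools for Characterizing Equivalence

We translate equivalence into algebra in §3.1, show in §3.2 why the static tools do not apply, and replace them in §3.3.

### 3.1 Equivalence via Impulse Responses

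A single noise variable leaves a trace $(a_j[mt+s])_{t\in\mathbb Z}$ in the sampled data. Let $\Lambda_m(Q)$ be the set of complex lines spanned by the nonzero traces, over all $j\in V$ and $s\in\mathbb Z$. Write $(\mathcal G,m)\approx(\mathcal H,m')$ if $\Lambda_m(Q)=\Lambda_{m'}(Q')$ for some generic $Q$ following $\mathcal G$ and some generic $Q'$ following $\mathcal H$.

**Lemma 1 (Equivalence via impulse responses).**

*(a) The relation $(\mathcal G,m)\approx(\mathcal H,m')$ holds if $(\mathcal G,m)\sim(\mathcal H,m')$. It also holds if two generic non-Gaussian models on these graphs have the same sampled law.*

*(b) For $m=m'=1$, the relations $\approx$ and $\sim$ coincide and are equivalence relations.*

*(c) Two normal graphs are equivalent if and only if they have equally many vertices and $A(Q')=A(Q)\Pi$ for some generic $Q,Q'$ following them and some permutation matrix $\Pi$.*

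When two graphs have equally many latents, we give them the same vertex set.

### 3.2 Why Unrolling the Graph Fails

In a static model, linear dependencies among the columns of $A$ are described by vertex-disjoint paths. The corresponding columns here are the shifted responses $z^ka_j$. Path ranks in the unrolled graph do not describe their dependencies.

**Example 1 (Dependencies created by stationarity).** Take the edges
$$L_1\xrightarrow{0,1}X_2,\qquad L_2\xrightarrow{0,2}X_2,\qquad X_1\xrightarrow{0,2}L_1,\qquad X_1\xrightarrow{0}L_2 .$$
Then $a_{L_1}=f(z)e_{X_2}$ and $a_{L_2}=g(z^2)e_{X_2}$, with $f$ and $g$ of degree 1. Since $g(z^2)a_{L_1}=f(z)a_{L_2}$, the four vectors $a_{L_1},z^2a_{L_1},a_{L_2},za_{L_2}$ have rank 3. Their path rank is 4, because the four unrolled vertices can be matched to $X_2$ at times $0,\dots,3$.

By Lemma 3 below, adding $X_1\xrightarrow{1}L_2$ preserves equivalence, and then adding $X_1\xrightarrow{0}X_2$ does not. Path ranks predict the opposite in both cases.

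The discrepancy is hard to repair combinatorially. Take $r$ such pairs of latents, with responses $f_s(z)$ and $g_s(z^N)$, where $f_s$ and $g_s$ have degree $N-1$. Identify $z^{a+Nb}$ with position $(a,b)$ of an $N\times N$ matrix. For $0\le a,b<N$, the shifts $z^{Nb}f_s(z)$ and $z^ag_s(z^N)$ span the tangent space to the rank-$r$ matrices at $\sum_s f_sg_s^\top$. Their dependencies with the monomials therefore encode generic low-rank matrix completion (Király et al., 2015).

### 3.3 Response Spaces: A New Invariant

We do not need to describe all these dependencies. One subspace for each process suffices.

**Definition 3 (Response spaces and closures).** For a trim graph and a generic $Q$, put
$$W_i(Q)=\operatorname{span}_{\mathbb C}\{z^ka_j:(j,k)\in S_i\},\qquad \overline S_i=\{(j,k):k\ge0,\ z^ka_j\in W_i(Q)\}.$$
The *closure* $\overline{\mathcal G}$ is the lagged graph with supports $\overline S_i$.

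The closure does not depend on the generic $Q$. It is also finite. With $n$ vertices and lags at most $K$, the elements of $(\det Q)W_i$ are polynomial vectors of degree at most $nK$, so only lags $k\le nK$ occur.

The definition of $W_i$ uses the unknown graph. Nevertheless, all generic explanations of the same responses produce the same spaces.

**Lemma 2 (Invariance of response spaces).** *Let $Q,Q'$ be generic for two trim graphs, with $A(Q')=A(Q)\Pi$. Then there is a permutation $\sigma$ of $V$, fixing $X$ pointwise, such that $W_i(Q)=W_{\sigma(i)}(Q')$ for all $i$.*

The idea is that an infinitesimal change to one column of $Q$ must be reproduced by a change of $Q'$ within its own graph.

## 4 The Characterization of Distributional Equivalence

By Proposition 1, the following criterion covers all lagged graphs.

**Theorem 1 (Criterion for distributional equivalence).** *Two normal graphs $\mathcal G,\mathcal H$ are equivalent if and only if they have equally many vertices and there are permutations $\pi,\sigma$ of $V$, with $\sigma$ fixing $X$ pointwise, such that*
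$$\pi\big(\overline S_i^{\,\mathcal G}\big)=\overline S_{\sigma(i)}^{\,\mathcal H}\qquad\text{for every } i\in V. \tag{2}$$

To traverse a class we need operations on graphs. Two suffice.

**Lemma 3 (Admissible edge additions).** *Let $\mathcal G$ be trim. If $(j,k)\in\overline S_i\setminus S_i$, then adding $i\xrightarrow{k}j$ preserves equivalence and the closure. If $\mathcal G$ is normal, no other single addition preserves equivalence.*

An *admissible deletion* is the inverse of such an addition.

**Lemma 4 (Cycle reversals).** *Take vertex-disjoint cycles of lag 0. Let $\pi$ send each vertex on them to its predecessor and fix all other vertices. Replacing every $S_i$ by $\pi(S_i)$ preserves equivalence.*

**Theorem 2 (Transformational characterization).** *Two lagged graphs are equivalent if and only if, after relabeling latents, the normal form of one can be turned into that of the other by admissible additions, then at most one cycle reversal, then admissible deletions.*

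Cycles of positive total lag are never reversed. Lagged edges can still move when an instantaneous cycle is reversed.

**Example 2 (Feedback that mimics an exogenous cause).** Start from $L\xrightarrow{1}L$, $L\xrightarrow{0}X$, $X\xrightarrow{1}L$. The relation $Aq_L=0$ puts $a_L$ in the span of $a_X$ and $za_L$, so we may add $X\xrightarrow{0}L$. Reverse the resulting 2-cycle and delete $X\xrightarrow{0}L$ again. The result is $X\xrightarrow{1}X$, $L\xrightarrow{0,1}X$, in which the latent is exogenous white noise.

For many autoregressions the criterion is purely graphical. Say that $\mathcal G$ has *full depth* $K\ge1$ if all lags are at most $K$, every vertex has a self-edge of lag $K$, and every latent reaches $X$ along edges of lag $K$. Instantaneous edges are unrestricted.

For $Z\subseteq V\times\{0,\dots,K\}$, let $r(Z)$ be the size of a largest matching between $L$ and $Z$, where $l$ is adjacent to the elements of $S_l$. This is an edge rank in the sense of Dai et al. (2026), using the latents of one time step only. Put
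$$N_i=(V\times\{0,\dots,K\})\setminus S_i,\qquad C_i=S_i\cup\{e\in N_i: r(N_i\setminus\{e\})<r(N_i)\}.$$

**Theorem 3 (Graphical criterion at full depth).** *For two graphs of full depth $K$, normal or not, the criterion of Theorem 1 holds with $C_i$ in place of $\overline S_i$. If neither graph has edges of lag 0, they are equivalent if and only if they are equal up to relabeling latents.*

We now turn to subsampling, which can destroy information. For example, the graph $X_1\xrightarrow{1}X_2$ sampled at even times is equivalent to the empty graph. Memory prevents such losses. Call a trim graph *persistent* if every vertex has a self-edge of lag 1. Call it *trivial* if it has no other edges.

**Theorem 4 (Subsampling merges no classes).** *Let $\mathcal G,\mathcal H$ be persistent, with $\mathcal G$ nontrivial, and let $m,m'\ge1$. The following are equivalent.*

1. *$(\mathcal G,m)\sim(\mathcal H,m')$.*
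2. *$(\mathcal G,m)\approx(\mathcal H,m')$.*
3. *$m=m'$ and $\mathcal G\sim\mathcal H$.*

Latent structure, further lags and instantaneous cycles remain arbitrary here. Combining Lemma 1(a) with Theorems 3 and 4 gives exact identification.

**Corollary 1 (Identification of the whole graph).** *Consider generic non-Gaussian models on nontrivial persistent graphs of full depth $K$ without instantaneous edges. The law of $(X_{mt})_t$ determines $m$, the number of latent processes, and every edge with its lag, up to relabeling latents.*

For $K=1$ this covers every nontrivial trim first-order graph with all self-edges and no instantaneous edges. It holds even when $|X|=1$.

## 5 Algorithm and Identification

**Deciding equivalence.** Reduce both graphs to normal form, compute their closures, and test (2).

**Proposition 2 (Computing closures).** *The closure of a trim graph can be computed in randomized time polynomial in the number of vertices and the largest lag.*

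Testing (2) is an isomorphism problem for bipartite graphs whose edges are colored by sets of lags. It takes quasipolynomial time (Babai, 2016).

**Recovering the class.** By Lemma 1, two generic non-Gaussian models with the same law have equivalent graphs. The next result also allows competitors with special coefficients and arbitrary noise laws.

**Theorem 5 (Sparsest explanations are correct).** *Let $P$ be the law of $(X_t)_t$ in a generic non-Gaussian model on $\mathcal G$. Among all lagged graphs $\mathcal H$ with $P\in\mathcal P_1(\mathcal H)$, minimize first the number of vertices and then the number of edges. Every minimizer is equivalent to $\mathcal G$. It has as many vertices as $\mathcal G^\circ$ and exactly $\sum_i\dim W_i-|X|$ edges, where the $W_i$ are the response spaces of $\mathcal G^\circ$.*

Theorem 2 then generates the class from any minimizer.

## 6 Conclusion and Limitations

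We have characterized distributional equivalence for linear non-Gaussian time series with arbitrary latent processes, lags and cycles. For persistent graphs the characterization survives subsampling.

Three limitations remain. The general criterion uses randomized linear algebra, and Example 1 indicates why a matching rule is difficult to obtain. Subsampled equivalence is not classified for graphs that are not persistent. Finally, our results concern exact laws, and we provide no finite-sample estimator.

# Appendix

## A Proofs of Main Results

The proofs are ordered by dependence. We use the following standard facts (Lang, 2002, Ch. VIII; Murota, 2000).

- An embedding into $\mathbb C$ of a finitely generated field over $\mathbb Q$ extends to any finitely generated extension. Any generic matrix following a graph is carried to any other by an automorphism of $\mathbb C$.
- A derivation of a subfield of $\mathbb C$ extends to $\mathbb C$. The transcendence degree of a family of rational functions is the generic rank of its Jacobian.
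- The rank of a submatrix of a generic matrix is the size of a largest matching in its support. If the diagonal is in the support, entry $(i,j)$ of the inverse is nonzero exactly when $i$ is a descendant of $j$.

Generic coefficients can be treated as indeterminates over $\overline{\mathbb Q}$. Primed symbols refer to $Q'$.

### A.1 From Laws to Impulse Responses

We use Theorem 10.3.1 of Kagan et al. (1973) in the following form. Suppose that $M\xi$ and $M'\xi'$ have the same law, where $\xi$ and $\xi'$ each have finitely many independent components. Then every nonzero column of $M$ that carries a non-Gaussian component is proportional to a column of $M'$. Proportional columns are handled by merging them, since by Cramér's theorem a sum with an independent non-Gaussian summand is non-Gaussian.

**Lemma 5 (Lines are visible in the law).** *Let $Q,Q'$ be stable. If a law in $\mathcal P_m(Q)$ with all noises non-Gaussian lies in $\mathcal P_{m'}(Q')$, then $\Lambda_m(Q)\subseteq\Lambda_{m'}(Q')$.*

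*Proof.* We have $X_{mt}=\sum_{j,s}a_j[mt+s]E_{j,-s}$, with almost sure absolute convergence. Up to shifts in $t$, the two models have finitely many traces, and each has a rational generating function. Choose a nonzero real polynomial $g$ that clears all their denominators, and apply the filter $g$ to the sampled process. Every filtered trace $g*b$ has support of diameter at most some $N$. Every finite window of the filtered process involves finitely many noises.

Fix a nonzero trace $b$ of $Q$. Take a window that extends $N$ steps beyond the support of $g*b$ on both sides. By the cited theorem, some filtered trace $g*b'$ of $Q'$ is a nonzero multiple of $g*b$ on this window. Its support meets that of $g*b$, so it lies inside the window. The proportionality therefore holds at all times. Cancelling $g$ in the generating functions shows that $b'$ is proportional to $b$. ∎

Let $F_m(Q)$ be the field generated over $\mathbb Q$ by the ratios of entries within each line of $\Lambda_m(Q)$. Let $d_m(\mathcal G)$ be its transcendence degree for generic $Q$.

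**Lemma 6 (Making a competitor generic).** *Let $Q$ be generic for $\mathcal G$. Let $Q'$ follow $\mathcal H$, with $Q'(0)$ invertible and $\Lambda_m(Q)\subseteq\Lambda_{m'}(Q')$. Then $d_m(\mathcal G)\le d_{m'}(\mathcal H)$. If equality holds, the inclusion also holds for some generic $Q'$.*

*Proof.* For each line of $Q$, choose a trace of $Q'$ spanning it, and divide that trace by one of its nonzero entries. The resulting entries are the values at $Q'$ of rational functions $\varphi_\nu$ of the coefficients of $\mathcal H$. Evaluation is a surjective homomorphism
$$\mathbb Q[\varphi_\nu]\to\mathbb Q[\varphi_\nu(Q')].$$
Its source is a domain of transcendence degree at most $d_{m'}(\mathcal H)$. Its target has fraction field $F_m(Q)$. This gives the inequality.

A surjection between $\mathbb Q$-algebras that are domains of the same finite transcendence degree is injective. In the case of equality, evaluation therefore extends to an embedding of the whole rational function field into $\mathbb C$. The images of the indeterminates form a generic matrix at which every $\varphi_\nu$ takes the same value as at $Q'$. ∎

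**Proof of Lemma 1(a).** The second assertion is Lemma 5 applied in both directions.

For the first, the stable matrices form a nonempty open set. So some stable generic $Q$ satisfies $\mathcal P_m(Q)\subseteq\mathcal P_{m'}(\mathcal H)$. Lemmas 5 and 6 give $d_m(\mathcal G)\le d_{m'}(\mathcal H)$, and symmetry gives equality. Hence $\Lambda_m(Q)\subseteq\Lambda_{m'}(Q')$ for a generic $Q'$.

Both sets are finite unions of orbits under the time shift. The number of orbits is the same for all generic matrices following a given graph. By symmetry the two numbers agree, so the inclusion is an equality. ∎

### A.2 Proofs of the Normal Form Results

**Lemma 7 (No hidden poles).** *Let $Q$ be generic for a trim graph.*

*(a) The matrix $Q_{:,L}(\rho)$ has full column rank for every $\rho\in\mathbb C$.*

*(b) If $u$ and $Au$ are polynomial vectors, then so is $Q^{-1}u$.*

*(c) Let $Q'$ be generic for a trim graph, with $A(Q')=A(Q)\Pi$. Then $R=Q^{-1}\Pi Q'$ and $R^{-1}$ are polynomial, and $R_{X,:}=J$. In particular, $\det Q'/\det Q$ is a nonzero constant.*

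*Proof.* (a) Suppose all maximal minors vanish at $\rho$. Then $\rho$ is a root of an irreducible factor $f\in\overline{\mathbb Q}[z,\theta]$ of $\det Q_{L,L}$. Up to a scalar, $f$ is the minimal polynomial of $\rho$ over $\overline{\mathbb Q}(\theta)$. By Gauss's lemma it divides every maximal minor.

Since $\det Q_{L,L}=1$ at $Q=I$, the factor $f$ involves a coefficient from some row $l\in L$. Choose a path from $l$ through latents to some $x\in X$. Match each latent on it to its successor and every other latent to itself. This shows that the minor on rows $(L\setminus\{l\})\cup\{x\}$ is nonzero. It involves no coefficient of row $l$, so $f$ cannot divide it.

(b) Suppose $Q^{-1}u$ has a pole at $\rho$. Its leading Laurent coefficient vanishes on $X$ and is annihilated by $Q(\rho)$. This contradicts (a).

(c) We have $R_{X,:}=A\Pi Q'=J$. Apply (b) to the columns of $\Pi Q'$, and then exchange the two models. ∎

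**Lemma 8 (Reduction preserves lines).** *For generic $Q$ following $\mathcal G$, there is a generic $Q^\circ$ following $\mathcal G^\circ$ with the same $\Lambda_1$, which is stable if $Q$ is. Conversely, every stable matrix following $\mathcal G^\circ$ has the same $\Lambda_1$ as some stable matrix following $\mathcal G$.*

*Proof.* We treat each step of Proposition 1.

In Step 1, $Q$ is block triangular and the deleted vertices have zero responses. Pass to the remaining diagonal block. For the converse, adjoin an identity block.

In Step 2, replace $Q$ by $HQH^{-1}$ with $H=\operatorname{diag}(z^{h_i})$. This reversible change keeps the coefficients, the diagonal and the determinant. It replaces $a_j$ by $z^{-h_j}a_j$.

In Step 3, the columns of $Q$ in $U$ are constant in $z$ and supported on $U\cup\{c\}$. Put $w=-Q_{c,U}Q_{U,U}^{-1}$. Every $w_l$ is nonzero, because every $l\in U$ reaches $c$. By (1), $a_l=w_la_c$ for $l\in U$.

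Pass to the Schur complement of $Q_{U,U}$. It keeps the other responses, changes the determinant by a constant factor, and adds $wQ_{U,p}$ to each entry $Q_{c,p}$. With the columns in $U$ held fixed, its coefficients are nonzero linear forms in disjoint sets of the remaining coefficients. So it is generic for the new graph.

For the converse, choose real generic columns in $U$. A coefficient of row $c$ stays in place if the old graph allows it there. Otherwise, divide it by $w_l$ and put it on an edge $p\xrightarrow{k}l$ that was redirected to it. Give the other edges entering $U$ weight zero. The Schur complement is then the prescribed matrix. ∎

**Lemma 9 (Distinct responses).** *If $Q$ is generic for a normal graph, then every $a_j[0]$ is nonzero and no two responses are proportional over $\mathbb C$.*

*Proof.* The first claim follows from (N1). Let $T$ be the set of latents $i$ with $\dim W_i=1$.

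Suppose $a_j=\gamma a_{j'}$ with $j\ne j'$, so that $\gamma\in\mathbb Q(\theta)$. The vector $c=Q^{-1}(e_j-\gamma e_{j'})$ is nonzero and vanishes on $X$. Differentiate $A(e_j-\gamma e_{j'})=0$ with respect to $\theta_{i;r,k}$, using $\partial A=-A(\partial Q)Q^{-1}$. This gives
$$c_i\,z^ka_r=-(\partial\gamma)\,a_{j'}\qquad\text{for each }(r,k)\in S_i .$$
Hence $c_i\neq0$ implies $i\in T$. If neither $j$ nor $j'$ were in $T$, we would have $Q_{T,T}c_T=0$, and so $c=0$. Thus one of any two vertices with proportional responses lies in $T$.

Let $C$ be a proportionality class with at least two members. Then $U=C\cap T$ is nonempty and $|C\setminus U|\le1$. For $i\in U$ and $(r,k)\in S_i$, the vector $z^ka_r$ is proportional to $a_i$. This forces $k=0$ and $r\in C$. So $U$ violates (N2). ∎

**Proof of Lemma 1(b,c) and Proposition 1.** Step 2 gives nonnegative lags and establishes (N1). Step 3 preserves (N1) and terminates. So $\mathcal G^\circ$ is normal. Automorphisms of $\mathbb C$ show that $\approx$ is transitive.

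Suppose $(\mathcal G,1)\approx(\mathcal H,1)$. By Lemma 8, the normal forms have generic matrices $Q,Q'$ with the same lines. By Lemma 9, the shift orbits of these lines correspond bijectively to the vertices of either graph. Thus $a'_{\pi(j)}=\gamma_jz^{s_j}a_j$ for a bijection $\pi$. The nonzero constant terms force $s_j=0$.

Choose numbers $t_j$ algebraically independent over all the coefficients. Multiply row $j$ of $Q$ by $t_j$, and row $\pi(j)$ of $Q'$ by $t_j\gamma_j$. Both matrices remain generic, and now $A(Q')=A(Q)\Pi$. This is the condition in (c) for the normal forms.

We show that this condition implies $\mathcal G\sim\mathcal H$. First, for stable $Q$, the set $\mathcal P_1(Q)$ depends only on $\Lambda_1(Q)$. Indeed, noises whose responses agree up to scale and shift can be scaled, shifted and added, and unused noises can be set to zero.

Take any stable generic matrix following $\mathcal G$, and reduce it to $Q^\circ$. An automorphism of $\mathbb C$ yields a generic $Q'$ following $\mathcal H^\circ$ with $A(Q')=A(Q^\circ)\Pi$. The matrices $Q''$ that follow $\mathcal H^\circ$ and satisfy $A(Q^\circ)\Pi Q''=J$ form an affine space defined over $\mathbb R$. This space contains $Q'$. So each nonzero polynomial over $\mathbb Q$ vanishes only on a null set of its real points, and we can choose $Q''$ real and generic.

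By Lemma 7(c), $Q''$ is stable. It has the same lines as $Q^\circ$, and Lemma 8 lifts it to a stable matrix following $\mathcal H$ with these lines. Thus
$$\mathcal P_1(Q)\subseteq\mathcal P_1(\mathcal H)\quad\text{for every stable generic }Q\text{ following }\mathcal G. \tag{3}$$
Symmetry gives $\mathcal G\sim\mathcal H$. Together with part (a), this proves (b) and (c). Proposition 1 follows from (b) and Lemma 8. ∎

### A.3 Proofs of the Criterion and the Transformational Characterization

**Proof of Lemma 2.** Let $R=Q^{-1}\Pi Q'$. Fix $(j,k)\in S_i$. Extend $\partial=\partial/\partial\theta_{i;j,k}$ from $\mathbb Q(\theta)$ to a derivation of $\mathbb C$, and then to $\mathbb C(z)$ by $\partial z=0$. A derivation sends zero coefficients to zero, so $\partial Q'$ follows the graph of $Q'$.

Differentiating $AQ=J$ and $A\Pi Q'=J$ gives
$$A'\,\partial Q'=-(\partial A)\Pi Q'=-(\partial A)QR=A(\partial Q)R .$$
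Here $\partial Q=z^ke_je_i^\top$. Column $i'$ of the right side is $R_{ii'}z^ka_j$, and column $i'$ of the left side lies in $W'_{i'}$. As $(j,k)$ ranges over $S_i$, and by symmetry, we obtain
$$R_{ii'}W_i\subseteq W'_{i'},\qquad (R^{-1})_{i'i}W'_{i'}\subseteq W_i . \tag{4}$$

Choose permutations $\sigma,\tau$ such that all $R_{i\sigma(i)}$ and all $(R^{-1})_{i'\tau(i')}$ are nonzero. Since $R_{X,:}=J$, the permutation $\sigma$ fixes $X$.

Follow the cycle of $\tau\sigma$ through $i$, applying (4) at each step. We find $gW_i\subseteq W_i$, where $g$ is the product of the chosen entries along the cycle. The space $W_i$ is nonzero and finite-dimensional, so multiplication by $g$ has an eigenvector. Hence $g$ is constant.

The factors of $g$ are nonzero polynomials by Lemma 7(c), so each is constant. Therefore
$$W_i\subseteq W'_{\sigma(i)}\subseteq W_{\tau\sigma(i)}\subseteq\dots\subseteq W_i,$$
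and all these spaces are equal. ∎

**Proof of Lemma 3.** Let $Q$ be generic and let $(j,k)\in\overline S_i\setminus S_i$. There is a polynomial vector $u$ over $\mathbb Q(\theta)$ with $Au=0$, supported on $S_i\cup\{(j,k)\}$, whose coefficient at $(j,k)$ is 1. For $\lambda$ transcendental over $\mathbb Q(\theta)$, put
$$Q^+=Q+\lambda ue_i^\top .$$
At $\lambda=0$, the map from $(\theta,\lambda)$ to the coefficients of $Q^+$ has a triangular Jacobian with unit diagonal. So $Q^+$ is generic for the enlarged graph. Since $AQ^+=J$, it has the same responses as $Q$. The response spaces and closures are then unchanged, and Lemma 1(b) gives equivalence.

Now let $\mathcal G$ be normal and $(j,k)\notin\overline S_i$. The enlarged graph is normal. Its generic response spaces have dimension at least that of the corresponding spans when the new coefficient is zero. So $\sum_r\dim W_r$ strictly increases. By Lemmas 1(c) and 2, the graphs are not equivalent. ∎

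**Proof of Lemma 4.** The set $\pi(S_i)$ contains $(i,0)$, so the new supports define a lagged graph. The operation permutes the rows of a generic $Q$, which preserves $\Lambda_1(Q)$. ∎

**Proof of Theorem 1.** Suppose $\mathcal G\sim\mathcal H$. Lemma 1(c) gives generic matrices with $a'_{\pi(j)}=a_j$, and Lemma 2 gives $W_i=W'_{\sigma(i)}$. So $z^ka_j\in W_i$ if and only if $z^ka'_{\pi(j)}\in W'_{\sigma(i)}$. This is (2).

Conversely, Lemma 3 gives $\mathcal G\sim\overline{\mathcal G}$ and $\mathcal H\sim\overline{\mathcal H}$. Under (2), permuting the rows and the latent columns of a generic matrix for $\overline{\mathcal G}$ gives one for $\overline{\mathcal H}$. These permutations preserve $\Lambda_1$. ∎

**Proof of Theorem 2.** All the operations preserve equivalence. For the converse, assume both graphs are normal and equivalent. Relabel the latents of $\mathcal H$ so that $\sigma$ in (2) is the identity. Then $(\pi^{-1}(i),0)\in\overline S_i^{\,\mathcal G}$ for all $i$. So the nontrivial cycles of $\pi^{-1}$ are disjoint cycles of lag 0 in $\overline{\mathcal G}$, and reversing them gives $\overline{\mathcal H}$. By Lemma 3, each graph reaches its closure by admissible additions. ∎

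**Proof of Theorem 3.** Let $Q_K$ be the coefficient of $z^K$ in a generic $Q$. Full depth implies that $Q_K$ is invertible and that
$$\lim_{z\to\infty}z^Ka_j=(Q_K^{-1})_{X,j}\neq0 . \tag{5}$$

We first show that $C_i$ is the part of $\overline S_i$ with lags at most $K$. An element $e\in N_i$ lies in $\overline S_i$ exactly when some $u$ with $Au=0$ is supported on $S_i\cup\{e\}$ and is nonzero at $e$. By Lemma 7(b), $u=Q_{:,L}c$ with $c$ polynomial. Since $Q_K$ is invertible, $\deg u=K+\deg c$, so $c$ is constant.

Consider the coefficient matrix of $Q_{:,L}$, with rows indexed by $V\times\{0,\dots,K\}$. Such a $c$ exists exactly when row $e$ is outside the span of the rows in $N_i\setminus\{e\}$. Generic ranks are matching numbers, so this says that $e\in C_i$. Sufficiency of the criterion now follows from Lemma 3, as in Theorem 1.

For necessity, self-edges keep their lag in Step 2 of the reduction, so Step 3 never applies. Lemma 1(c) for the normal forms therefore gives generic $Q,Q'$ for the original graphs with $a'_{\pi(j)}=z^{s_j}a_j$. By (5), $s_j=0$. Lemma 2 gives (2), and we restrict it to lags at most $K$.

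Finally, $R=Q^{-1}\Pi Q'$ is polynomial and bounded at infinity, so $R=Q(0)^{-1}\Pi Q'(0)$. Without edges of lag 0, both $Q(0)$ and $Q'(0)$ are diagonal. Then $R$ is a rescaling of $\Pi$, and $R_{X,:}=J$ shows that $\pi$ fixes $X$. The identity $Q'=\Pi^{-1}QR$ says that the graphs agree after relabeling by $\pi$. ∎

### A.4 Proof of the Subsampling Theorem

Subsampling splits each response into $m$ traces up to shift, and the law does not label them. We use poles to reassemble them. Call a vertex of a persistent graph *terminal* if its only outgoing edge is its self-edge of lag 1. A terminal vertex $j$ is observed, and $a_j=e_j/Q_{jj}$.

**Lemma 10 (Poles of persistent graphs).** *Let $Q$ be generic for a persistent graph, and put $\Delta=\det Q$.*

*(a) The roots of $\Delta$ are nonzero and simple. No ratio of two distinct roots is a root of unity.*

*(b) For large $t$,*
$$a_j[t]=\sum_{\Delta(\rho)=0}w_{\rho j}\,v_\rho\,\rho^{-t},$$
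*where $0\neq v_\rho\in\mathbb C^X$ and $w_\rho$ spans the left kernel of $Q(\rho)$. The sets $Z_j=\{\rho:w_{\rho j}\ne0\}$ are nonempty, and $Z_j\subseteq Z_i$ when $i$ is a parent of $j$. Moreover, $|Z_j|=1$ exactly when $j$ is terminal.*

*(c) Let $j\ne j'$, and let $\rho\neq\mu$ lie in $Z_j\cap Z_{j'}$. Put $\chi=w_{\rho j'}w_{\mu j}/(w_{\rho j}w_{\mu j'})$. Then $\chi^M\ne(\mu/\rho)^N$ for all integers $M\ge1$ and $N$.*

*Proof.* (a) The roots are nonzero because $Q(0)$ is invertible. Factor $\Delta$ in $\overline{\mathbb Q}[z,\theta]$. Every irreducible factor involves a coefficient, because $\Delta=1$ at $Q=I$. Also, $\Delta$ is homogeneous of degree one in the coefficients of each column $i$. So exactly one factor $f_i$ involves that column, and it occurs once. Hence $\Delta$ is squarefree and its roots are simple.

Suppose $\Delta(z)$ and $\Delta(\zeta z)$ share a root, where $\zeta$ is a root of unity. Then they share some factor $f_i(z)$. It must be proportional to $f_i(\zeta z)$, the only factor of $\Delta(\zeta z)$ that involves column $i$. The coefficients of $\theta_{i;i,0}$ and $\theta_{i;i,1}$ in $f_i$ are $h$ and $zh$ for some $h\neq0$. Substituting $\zeta z$ for $z$ can scale both by the same constant only if $\zeta=1$.

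(b) At a simple root $\rho$, the residue of $Q^{-1}$ is the product of a right and a left null vector of $Q(\rho)$. By Lemma 7(a), the right null vector is nonzero on $X$. Partial fractions give the formula, and $Z_j$ is the set of poles of $Q^{-1}e_j$.

Let $D$ be the set of descendants of $j$. By block triangularity, these poles are among the roots of $\det Q_{D,D}$. Up to a constant, this determinant is the product of the distinct $f_i$ with $i\in D$. For $i\in D$, the entry $(Q^{-1})_{ij}$ is a nonzero cofactor, free of column $i$, divided by $\Delta$. So every root of $f_i$ is a pole.

Thus $Z_j$ is exactly the root set of $\det Q_{D,D}$. This polynomial has degree at least $\sum_{i\in D}\deg Q_{ii}$, since the product of the diagonal entries cannot cancel. The remaining claims follow.

(c) Near $\theta$, the quantities $\rho,\mu,\chi$ are analytic branches of algebraic functions over $\mathbb Q$. If $\chi^M=(\mu/\rho)^N$ held at the generic point $\theta$, it would hold throughout a neighborhood.

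Multiply entry $j'$ of $w_\rho$ by $1+\varepsilon$, and call the result $\tilde w$. The row $\tilde w^\top Q(\rho)$ is $O(\varepsilon)$ and is supported on $j'$ and its parents. For each such vertex $i$, part (b) gives $\tilde w_i\ne0$. We can therefore cancel this row by adding $c_i(z-\mu)$ to $Q_{ii}$, with $c_i=O(\varepsilon)$.

By persistence, the perturbed matrix follows the same graph. It is unchanged at $\mu$ and has left null vector $\tilde w$ at $\rho$. So $\rho$ and $\mu$ stay fixed while $\chi$ is multiplied by $1+\varepsilon$. This is a contradiction. ∎

**Proof of Theorem 4.** Clearly 3 implies 1, and 1 implies 2 by Lemma 1(a). Assume 2, with $\Lambda_m(Q)=\Lambda_{m'}(Q')$ for generic $Q,Q'$.

*Matching poles.* By Lemma 10, the trace indexed by $(j,s)$ has tail
$$\sum_{\rho\in Z_j}w_{\rho j}v_\rho\,\rho^{-s}(\rho^m)^{-t},$$
and the numbers $\rho^m$ are distinct. So every trace is nonzero, and every root $\rho$ of $\Delta$ has a unique partner $\rho'$ among the roots of $\Delta'$ with $\rho'^{m'}=\rho^m$. The vectors $v'_{\rho'}$ and $v_\rho$ are proportional. Rescale $v'_{\rho'}$ and $w'_{\rho'}$ reciprocally so that $v'_{\rho'}=v_\rho$.

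If trace $(j',s')$ of $Q'$ equals $\gamma_s$ times trace $(j,s)$ of $Q$, then $Z'_{j'}$ consists of the partners of $Z_j$, and
$$w'_{\rho'j'}\,\rho'^{-s'}=\gamma_s\,w_{\rho j}\,\rho^{-s}\qquad(\rho\in Z_j). \tag{6}$$
In particular, $j'$ is terminal if and only if $j$ is.

*Matching processes.* Let $j$ be nonterminal. Such a vertex exists because $\mathcal G$ is nontrivial. Choose distinct $\rho,\mu\in Z_j$, and put $\eta=\mu/\rho$ and $\eta'=\mu'/\rho'$. Then $\eta^m=\eta'^{m'}$, and (6) gives
$$\frac{w'_{\rho'j'}}{w'_{\mu'j'}}\,\eta'^{s'}=\frac{w_{\rho j}}{w_{\mu j}}\,\eta^{s}. \tag{7}$$
Suppose traces of $j$ match traces of both $j'_1$ and $j'_2$. Divide the two instances of (7) and take $m$-th powers. Then $\chi^m$ is a power of $\eta'$, where $\chi$ is the cross ratio of Lemma 10(c) for $j'_1,j'_2$. Hence $j'_1=j'_2$.

So the traces of $j$ match those of exactly one vertex $\pi(j)$. By symmetry, $\pi$ is a bijection between the nonterminal vertices.

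*Matching times.* Neither $\eta$ nor $\eta'$ is a root of unity. By (7) and symmetry, $s\mapsto s'$ is therefore a bijection of $\mathbb Z$. Each of its increments $b$ satisfies $\eta'^{b}=\eta$, so all increments are equal, and $b=\pm1$. The identity $\eta^m=\eta'^{m'}$ gives $bm=m'$. Thus $b=1$, $m=m'$, and $s'=s+s_0$ for a fixed $s_0$.

Now (6) reads $\gamma_s=\gamma_0(\rho/\rho')^s$ for every $\rho\in Z_j$. So $\zeta_j=\rho/\rho'$ is the same $m$-th root of unity for all $\rho\in Z_j$. Comparing the matched traces at $t=0$ gives $a'_{\pi(j)}[s+s_0]=\gamma_0\zeta_j^sa_j[s]$ for every $s$. That is,
$$a'_{\pi(j)}(z)=\gamma_0\,z^{s_0}a_j(\zeta_jz). \tag{8}$$
If $j$ is terminal, its traces are supported on coordinate $j$, so they match traces of the same vertex in $\mathcal H$. Then (8) holds with $\pi(j)=j$, $s_0=0$ and $\zeta_j=\rho/\rho'$.

*Removing the roots of unity.* A parent and its child share a pole, so $\zeta_j$ is constant on each weakly connected component. In the diagonal block of $Q$ for each component, substitute $\zeta_jz$ for $z$. The result is generic for $\mathcal G$, and by (8) it has the same $\Lambda_1$ as $Q'$. Lemma 1(b) gives $\mathcal G\sim\mathcal H$. ∎

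### A.5 Proofs for the Algorithm and Identification

**Proof of Proposition 2.** Only lags $k\le nK$ need testing. Each test compares the ranks of two matrices of polynomial size, whose columns list the coefficients of vectors $(\det Q)z^ka_j$. Their entries are integer polynomials in $\theta$ of degree less than $n$, and can be evaluated in polynomial time.

A nonzero polynomial of degree $d$ vanishes at a uniform point of $\{1,\dots,B\}^r$ with probability at most $d/B$ (Schwartz, 1980). So random integers with polynomially many bits give all the generic ranks with high probability. ∎

**Proof of Theorem 5.** Write $d=d_1$. Let $\mathcal G^\circ$ have $n$ vertices, and put $\omega=\sum_i\dim W_i$ for $\mathcal G^\circ$.

*A dimension count.* For any trim graph $\mathcal H$ on $n$ vertices,
$$d(\mathcal H)+n=\sum_i\dim W_i^{\mathcal H}\le|X|+\#\text{edges}(\mathcal H). \tag{9}$$
Indeed, the differential of $Q\mapsto A$ is $\delta Q\mapsto-A(\delta Q)Q^{-1}$, which has rank $\sum_i\dim W_i^{\mathcal H}$. Passing from $A$ to its lines forgets $n$ column scales, and these can be varied independently by scaling the rows of $Q$. This gives the equality. The inequality holds because $\dim W_i\le|S_i|$, strictly so for latent $i$ since $Aq_i=0$.

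*Lower bounds.* Suppose $P\in\mathcal P_1(\mathcal H)$. By Lemmas 5, 8 and 9, some matrix following $\mathcal H$ has all $n$ shift orbits of lines of the true model. So $\mathcal H$ has at least $n$ vertices. If it has exactly $n$, it is trim, and Lemma 6 with (9) shows that it has at least $\omega-|X|$ edges.

If both bounds are attained, then $d(\mathcal H)=d(\mathcal G)$. By Lemma 6, a generic matrix following $\mathcal H$ has all $n$ orbits. It can have no others, so $\mathcal H\sim\mathcal G$.

*Attainment.* Choose $\mathcal H\sim\mathcal G$ with $n$ vertices and as few edges as possible. By (3), $P\in\mathcal P_1(\mathcal H)$. Suppose $\mathcal H$ has more than $\omega-|X|$ edges, and let $Q$ be generic for it. Since $d(\mathcal H)=d(\mathcal G)$, the inequality in (9) is strict. So for some $i$ there is a vector $u$, supported on $S_i$, with $Au=0$ and $u\notin\mathbb Cq_i$.

Put $c=Q^{-1}u$ and $Q_\lambda=Q+\lambda ue_i^\top$. Then $AQ_\lambda=J$ and $\det Q_\lambda=(1+\lambda c_i)\det Q$. For $\lambda$ transcendental over the coefficients of $Q$ and $u$, the matrix $Q_\lambda$ is generic. Lemma 7(c) then shows that $c_i$ is constant. It is already zero if $i\in X$. After subtracting $c_iq_i$ from $u$, we may assume $c_i=0$ and $u\ne0$.

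Now every $Q_\lambda$ has the same determinant and responses as $Q$. Choose $\lambda$ to cancel one coefficient. Since $Q_\lambda(0)$ is invertible, some row permutation makes its diagonal entries nonzero. The permuted supports, without the cancelled element, define a graph $\mathcal H'$ with one edge fewer.

Lemma 6 gives $d(\mathcal H)\le d(\mathcal H')$. It also gives the reverse inequality, since every matrix following $\mathcal H'$ follows $\mathcal H$ after a row permutation. As above, $\mathcal H'\sim\mathcal H$. This contradicts the choice of $\mathcal H$. ∎

## B Discussion

### B.1 The Static Case and the Null Set

When all lags vanish, the first part of the proof of Theorem 3 shows that $\overline S_i=C_i$ with $K=0$. Lemma 3 and Theorem 2 then become Lemma 7 and Theorem 3 of Dai et al. (2026). Those results are stated for literal equality of distribution sets. They must be read up to null sets of coefficients, as an example from their Figure 3 shows.

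Let $\mathcal G_1$ have the edges $L_1\to X_1$, $L_1\to X_2$, $L_2\to X_2$, $L_2\to X_3$ and $X_2\to X_3$. The equivalent graph $\mathcal G_3$ replaces the last edge by $X_2\to L_2$. In $\mathcal G_1$, give $L_2\to X_3$ weight $-1$ and all other edges weight 1. The five responses are
$$e_1,\quad e_2,\quad e_3,\quad e_2+e_3,\quad e_1+e_2+e_3.$$

With non-Gaussian noises, a model on $\mathcal G_3$ with the same law needs these five directions. In $\mathcal G_3$ we have $a_{X_1}\propto e_1$ and $a_{X_3}\propto e_3$, and only $L_1$ can have direction $e_1+e_2+e_3$. This forces $a_{X_2}\propto e_2+e_3$, and hence $a_{L_2}\propto e_2$. Column $X_2$ of (1) then requires $Q_{X_2X_2}=0$, which is impossible.

### B.2 Related Work

**Equivalence characterizations.** The pattern of reductions, edge additions and cycle reversals follows Dai et al. (2026). Cycle reversals go back to Lacerda et al. (2008). The closure is a dynamic counterpart of the unique maximal presentation of a transversal matroid (Bondy, 1972), although Example 1 shows that matchings no longer describe it. Seyedi HasanAbadi et al. (2026) characterize equivalence for fully observed Gaussian autoregressions with equal noise variances.

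**Identification of impulse responses.** Lemma 5 adapts the device of Geiger et al. (2015), who filter the process into a finite mixture and apply the theorem of Kagan et al. (1973). Gong et al. (2015) and Tank et al. (2019) apply that theorem to subsampled first-order models with all coordinates recorded. Under additional conditions on the noise laws, they identify the coefficients. Theorem 4 concerns graphs, and allows any number of latent processes, any lags and an unknown rate. Zhang and Hyvärinen (2011) study identifiability of non-Gaussian state-space models.

**Structured systems.** Lemmas 7(a) and 10(a) use standard arguments about generic polynomial matrices (Lin, 1974; Murota, 2000). Ranks of transfer matrices over $\mathbb C(z)$ are given by disjoint paths (Hendrickx et al., 2019). Response spaces instead involve ranks over $\mathbb C$. The gap between such ranks and linkings in an unrolled graph is familiar from structural output controllability (Murota & Poljak, 1990).
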